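# Undecidable Satisfiability for One-Goal and One-Agent Updatable Strategy Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Updatable Strategy Logic (USL) of Chareton, Brunel and Chemouil, an agent can refine her strategy without revoking it. Its authors proposed to look for decidable fragments along the lines of One-Goal Strategy Logic. We show that, in their original semantics, the one-goal fragment has an undecidable satisfiability problem. Three agents suffice, each bound at most twice in a sentence, with goals that only concern the next state. Over non-blocking models, one update per sentence suffices.

We then consider one agent and the syntax of ATL\*. Satisfiability is decidable when nested strategies revoke one another. When they update one another, two nested strategies already make it many-one equivalent to satisfiability of full second-order logic, over models of arbitrary cardinality. It remains undecidable over finite models and over countable models.

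## 1 Introduction

Multi-agent temporal logics describe what agents can enforce by playing strategies. Strategy Logic (SL) and ATL with strategy contexts (ATL$_{sc}$) keep strategies in a context while further strategies are chosen. Both have undecidable satisfiability problems [11, 13]. For SL over countable structures, Pshenitsyn [12] recently showed that the problem is as hard as second-order arithmetic, using five agents and Boolean combinations of goals.

Two restrictions are known to restore decidability. In One-Goal SL, written SL[1G], each block of quantifiers governs one block of binders and one temporal goal, and satisfiability is 2EXPTIME-complete [10, 11]. Over turn-based games, satisfiability is decidable for all of ATL$_{sc}$ and SL [9].

Chareton, Brunel and Chemouil [3] introduced USL. Its binder $(a\vartriangleright x)$ intersects the choices of strategy $x$ with those already in force, and is ignored wherever the intersection is empty. They show that USL is strictly more expressive than SL. They expect it to be undecidable, and they suggest following [10] to obtain decidable fragments. We show that the one-goal restriction does not give such a fragment.

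To see the difficulty, consider the sentence

$$\psi_1:=[\![x_0]\!]\langle\!\langle x\rangle\!\rangle[\![y]\!]\,(a\vartriangleright x)(b\vartriangleright y)(a\vartriangleright x_0)\,\mathbf X\,p .$$

Suppose that $x_0$ and $y$ together force $\neg p$. Then the goal can hold only if the last binder is ignored, so $x$ and $y$ must force $p$ on their own. A single goal thus carries an implication between two different strategy profiles. We chain such implications to encode the word problem for groups (Proposition 4).

Another natural restriction keeps the syntax of ATL\*. Write $\langle a\rangle$ for a strategy quantifier followed at once by its binder. The *sustainable control* property of [3] is then

$$\psi_2:=\langle a\rangle\Box(\langle a\rangle\mathbf X\,p\wedge\langle a\rangle\mathbf X\,\neg p).$$

It has one agent and two nested strategies. A one-agent model is a turn-based game between the agent and the non-determinism, so decidability might be expected. We show that satisfiability with one agent and two nested strategies is as hard as for the whole of USL, and as hard as for second-order logic (Proposition 7).

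Section 2 recalls USL. Sections 3 and 4 prove the two results.

## 2 Syntax and semantics

We follow [3], with a finite set of agents.

**Definition 1.** State formulas $\varphi$ and path formulas $\psi$ are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle x\rangle\!\rangle\varphi\mid(A\vartriangleright x)\psi\mid(A\ntriangleright x)\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathbf X\psi\mid\psi\,\mathbf U\,\psi,$$

where $p$ is an atom, $x$ a variable and $A$ a set of agents. We write $[\![x]\!]$ for $\neg\langle\!\langle x\rangle\!\rangle\neg$.

**Definition 2.** A *non-deterministic alternating transition system* (NATS) has a set $M$ of states labelled by atoms. At each state, each agent has a non-empty family of *choices*, which are non-empty subsets of $M$. Choices of two distinct agents at the same state must intersect. We call the NATS *non-blocking* if, at every state, any selection of one choice per agent has a non-empty intersection.

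A *track* is a non-empty finite sequence of states in which each state after the first belongs to some choice of every agent at the preceding state. A *path* is an infinite such sequence. A *strategy* maps each agent and track to a choice of that agent at the last state.

For sets of states, let

$$C*D=\begin{cases}C\cap D&\text{if }C\cap D\neq\emptyset,\\ C&\text{otherwise.}\end{cases}$$

A *context* consists of an assignment of strategies to variables and a list $(A_1,x_1)\dots(A_k,x_k)$. At a given track it *allows* the set $M*C_1*\dots*C_k$, bracketed to the left. Here $C_i$ is the intersection of the choices that $x_i$ prescribes to the agents of $A_i$, and $C_i=M$ if $A_i=\emptyset$. An *outcome* from a track is a path that extends it and from then on always moves into the allowed set.

We evaluate formulas at tracks, which is equivalent to translating strategies as in [3].

- $\langle\!\langle x\rangle\!\rangle$ quantifies existentially over strategies.
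- $(A\vartriangleright x)\psi$ appends $(A,x)$ to the list and requires $\psi$ on all outcomes.
- $(A\ntriangleright x)\psi$ removes the agents of $A$ from the entries with variable $x$ and requires $\psi$ on all outcomes.

The other clauses are the usual ones. A sentence is *satisfiable* if it holds at some state of some NATS under the empty context.

Appending an entry can only shrink the allowed sets. Hence a block of binders followed by $\psi$ holds exactly when all outcomes of the final context satisfy $\psi$. Appending an entry that is already present changes nothing, since the allowed set is then either included in its choice or disjoint from it.

## 3 Comparison with SL[1G]

**Definition 3.** A *flat one-goal sentence* is a sentence $\wp\flat\,\mathbf X\beta$. Here $\wp$ is a block of quantifiers, $\flat$ is a block of single-agent binders mentioning every agent, and $\beta$ is propositional. An *update* is a binder whose agent occurs earlier in $\flat$.

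Without updates, these sentences are syntactically in SL[1G]. We first isolate an undecidable problem on graphs, and then express it with updates.

All graphs below are finite and undirected, and every vertex is adjacent to itself. A *walk* is a non-empty sequence of vertices in which consecutive vertices are adjacent. Its *length* is its number of steps.

**Definition 4.** An *instance* is a graph $G$ whose vertices are partitioned into two sides $V_a,V_b$, with vertices $g,e\in V_a$ and $f\in V_b$. For a sequence $W$, let $W|_a$ and $W|_b$ be its subsequences on the two sides. *Twin walks* are a walk $W$ from $g$ to $e$ and a walk $W'$ from $g$ to $f$ such that $W|_a=W'|_a$ and $W|_b=W'|_b$.

**Proposition 1.** *It is undecidable whether an instance has twin walks.*

*Proof.* **Homotopy.** Let $\simeq$ be the equivalence on the walks of a graph generated by two moves:

- (h1) repeat a vertex, or erase a repetition;
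- (h2) change one inner vertex, provided the result is a walk.

Since $xyx\simeq x$, a walk cancels with its reverse. Any two walks of length at most 2 with the same ends are equivalent. A closed walk is *contractible* if it is equivalent to a single vertex.

Contractibility is undecidable. This is known (see [1, 7]), and we recall why. Given a finite group presentation and a word, compute a finite simplicial complex and an edge loop that is null-homotopic exactly when the word is trivial. Let $\Gamma$ be the graph of the barycentric subdivision, whose vertices are the simplices and whose adjacency is inclusion.

Homotopy across a triangle is generated by (h1) and (h2). Conversely, suppose (h2) replaces $xyz$ by $xy'z$. If $x,z$ or $y,y'$ are adjacent, this square is filled by two simplices. Otherwise both members of one pair are included in both members of the other. The intersection of the two larger simplices is then adjacent to all four, and the square is again filled. So $\simeq$ is ordinary homotopy in $\Gamma$. The claim follows from the undecidability of the word problem for finitely presented groups (Novikov and Boone).

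**A collar.** Let $\gamma=\gamma_0\dots\gamma_{2k}$ be a closed walk in $\Gamma$, padded by repetitions so that its length is even and $k\ge5$. Form $\Gamma'$ by adding vertices $(i,j)\in\mathbb Z_{2k}\times\{1,2,3\}$. Join $(i,j)$ to $(i+1,j)$, join $(i,j)$ to $(i,j+1)$ for $j<3$, and join $(i,1)$ to $\gamma_i$. Put

$$z_i=(i,3),\qquad P=z_0\dots z_k,\qquad Q=z_k\dots z_{2k}.$$

If $x_0\dots x_r$ and $y_0\dots y_r$ are walks with each $x_i$ adjacent to $y_i$, then repeated use of (h2) gives $x_0\dots x_r\simeq x_0y_0\dots y_rx_r$. So $PQ$ is conjugate to $\gamma$. The retraction $(i,j)\mapsto\gamma_i$ of $\Gamma'$ onto $\Gamma$ preserves adjacency, and hence preserves $\simeq$. Thus $PQ$ is contractible in $\Gamma'$ exactly when $\gamma$ is contractible in $\Gamma$.

The collar has the following property.

> (†) A walk of length at most 4 with both ends on $P$ is equivalent to a walk along $P$. The same holds for $Q$.

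Indeed, such a walk is too short to reach $\Gamma$ and return. Applying $(i,j)\mapsto(i,\min(j+1,3))$ twice gives an equivalent walk on the cycle $PQ$. Erase its repetitions and backtracks. What remains is an arc too short to contain $Q$, so it lies along $P$. Note also that two walks along $P$ with the same ends are equivalent.

**The instance.** For each vertex $x$ of $\Gamma'$, the graph $G$ has vertices $x_a\in V_a$ and $x_b\in V_b$, with these adjacencies:

- $x_a$ and $y_b$ are adjacent when $x$ and $y$ are;
- $x_a$ and $y_a$ are adjacent when $x=y$ or $xy$ is an edge of $P$;
- $x_b$ and $y_b$ are adjacent when $x=y$ or $xy$ is an edge of $Q$.

Let $g=(z_0)_a$, $e=(z_k)_a$ and $f=(z_0)_b$. We show that twin walks exist exactly when $PQ$ is contractible. We apply $\simeq$ to walks of $G$ by forgetting the sides.

**From twin walks to a contraction.** A *bridge* is a walk whose ends are on one side and whose inner vertices, if any, are on the other. Two bridges $B,B'$ with the same ends are equivalent. To check this, suppose the ends are in $V_b$, the other case being symmetric. Each bridge either has length at most 2 after erasing repetitions, or has its inner part along $P$. If both are of the first kind, we are done. Otherwise let the inner part $I$ of $B$ go along $P$ from $x$ to $y$. By one or two uses of (†), the walk $xB'y$ is equivalent to a walk along $P$, hence to $I$. So $B'\simeq B$.

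Now take twin walks and prefix both with $(z_0)_b$. Call the results $W$ and $W'$. Write $W=W_1T$, where $W_1$ stops at the last vertex on side $b$, which is $f$. Write $W'=W_1'T'$, where $W_1'$ stops at the last vertex on side $a$, which is $e$.

Cutting into bridges at the vertices of side $b$ gives $W_1\simeq W'$. Cutting at those of side $a$, after the common first step, gives $W\simeq W_1'$. By (†), $T\simeq P$ and $T'\simeq Q$. Therefore

$$W_1PQ\simeq WQ\simeq W_1'Q\simeq W'\simeq W_1,$$

and $PQ$ is contractible.

**From a contraction to twin walks.** List every vertex of $P$ twice, and then every vertex of $Q$ twice. Take a sequence of moves from $z_0$ to this walk. Pad all its stages with final copies of $z_0$, so that they have the same even number of vertices. A repetition can be shifted by the (h2) move $xxy\leftrightarrow xyy$. So the padded stages are connected by (h2) moves alone.

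Turn each stage into a walk of $G$ by placing its vertices alternately on sides $a$ and $b$. These walks all go from $g$ to $f$, and each move preserves one of the two projections. Repeating stages where necessary, we obtain $K_0,\dots,K_{2r+1}$ with

$$K_{2i}|_b=K_{2i+1}|_b,\qquad K_{2i+1}|_a=K_{2i+2}|_a .$$

The walk $K_0$ uses only $g$ and $f$. Also $K_{2r+1}=DD'$, where $D$ is the doubled $P$, and $D'$ is the doubled $Q$ with its padding. Concatenating sequences, put

$$W=K_0K_2\cdots K_{2r}\;D|_a\;D'\;D|_a,\qquad W'=K_0|_a\;K_1K_3\cdots K_{2r+1}\;D|_a\;D'|_b .$$

These are walks, because $D|_a$ follows $P$ and $D'|_b$ follows $Q$. They start at $g$ and end at $e$ and $f$ respectively. The displayed equalities show that their projections agree. ∎

We now fix an instance and build a sentence $\Phi$ over three agents $a,b,c$.

**Atoms.** Each vertex $x$ of $G$ gives two *letters* $x^0$ and $x^1$, of *index* 0 and 1. Let $L_a$ and $L_b$ be the sets of letters of the two sides. The letters $x^i$ and $y^j$ are *linked* if $x,y$ are adjacent and $i\ne j$.

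The other atoms are $r_a,r_b,r_c$ and those of $L_c=\{p,o,d,d'\}$. The *$a$-atoms* are those of $L_a\cup\{r_a\}$, and likewise for $b$. We give index 1 to $r_a$ and $r_b$.

The following sets of atoms are *conflicts*:

- (C1) $\{r_c,l,l'\}$ for $a$-atoms $l,l'$ of different indices, and $\{p,m,m'\}$ for $b$-atoms $m,m'$ of different indices;
- (C2) $\{r_c,p,l\}$ for an $a$-atom $l$ of index 1, and $\{p,o,m\}$ for a $b$-atom $m$ of index 1;
- (C3) $\{o,l,l'\}$ for linked letters $l,l'$;
- (C4) $\{o,r_a,r_b,g^0\}$;
- (C5) $\{d,o,e^1,f^1\}$ and $\{d,d'\}$.

Let $\theta$ be the propositional formula saying that no conflict has all its atoms true.

**Sentences.** Put $\flat=(a\vartriangleright x)(b\vartriangleright y)(c\vartriangleright z)$ and $\flat^+=\flat(a\vartriangleright x')(b\vartriangleright y')(c\vartriangleright z')$. Define

$$\begin{aligned}
\mathit{Clean}&:=[\![x]\!][\![y]\!][\![z]\!]\,\flat\,\mathbf X\theta,\\
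\mathit{Root}_a&:=\langle\!\langle x\rangle\!\rangle[\![y]\!][\![z]\!]\,\flat\,\mathbf X r_a,\\
\mathit{Step}_a(l)&:=[\![x_0]\!]\langle\!\langle x\rangle\!\rangle[\![y]\!][\![z]\!]\,\flat(a\vartriangleright x_0)\,\mathbf X l,\\
\mathit{Test}(l)&:=[\![z]\!]\langle\!\langle x_0\rangle\!\rangle[\![x]\!][\![y]\!]\,\flat(c\vartriangleright x_0)\,\mathbf X l,\\
\mathit{Live}&:=\neg\langle\!\langle x\rangle\!\rangle\langle\!\langle y\rangle\!\rangle\langle\!\langle z\rangle\!\rangle\langle\!\langle x'\rangle\!\rangle\langle\!\langle y'\rangle\!\rangle\langle\!\langle z'\rangle\!\rangle\,\flat^+\,\mathbf X\bot .
\end{aligned}$$

For $i=b,c$, define $\mathit{Root}_i$ and $\mathit{Step}_i(l)$ in the same way. The existential variable is $y$ or $z$ respectively, the root atom is $r_i$, the update is $(i\vartriangleright x_0)$, and $\flat$ is unchanged.

Let $\Phi$ be the conjunction of $\mathit{Clean}$, $\mathit{Live}$, $\mathit{Test}(d)$, $\mathit{Test}(d')$, the three $\mathit{Root}_i$, and all $\mathit{Step}_i(l)$ with $l\in L_i\setminus\{d,d'\}$.

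A *cell* is a triple of words $(u,v,w)\in r_aL_a^*\times r_bL_b^*\times r_cL_c^*$. A *step* $t\xrightarrow{l}t'$ appends $l\in L_i$ to coordinate $i$ of the cell $t$. The *index* of $u$ or $v$ is that of its last atom. The words $u$ and $v$ will record the two projections of a walk.

**Proposition 2.** *If the instance has twin walks, then $\Phi$ is unsatisfiable.*

*Proof.* Suppose that $\Phi$ holds at a state $s$. We first deal with blocking.

Call $s'$ *safe* if $ss'$ is a track from which $\flat^+$ has an outcome, whatever the six strategies are. Every set allowed at $s$ by $\flat^+$ contains a safe state. Otherwise we could keep the choices at $s$ and redefine the strategies separately after each track $ss'$ so that no outcome remains, contradicting $\mathit{Live}$.

The blocks $\flat$ and $\flat(i\vartriangleright x_0)$ are special cases of $\flat^+$, obtained by repeating strategies. So each set they allow at $s$ contains a safe state. If the goal $\mathbf X\beta$ holds, all safe states of that set satisfy $\beta$. By $\mathit{Clean}$, they always satisfy $\theta$.

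Next, any choices $C_a,C_b,C_c$ of the three agents at $s$ have a common state. If not, $C_c$ is ignored. Then $\mathit{Test}(d)$ gives a choice $C'$ of $c$ such that the safe states of $C_a*C_b*C'$ satisfy $d$. Applying $\mathit{Test}(d')$ to $C'$ shows that one of them also satisfies $d'$. This contradicts (C5).

Use $\mathit{Root}_i$ to pick a strategy $\sigma_{r_i}$. Given $\sigma_u$, use $\mathit{Step}_i(l)$ with $x_0=\sigma_u$ to pick $\sigma_{ul}$. For a cell $t$ without $d$ or $d'$, let $[t]$ be the intersection of the three corresponding choices at $s$. Say that an atom *holds at $t$* if all safe states of $[t]$ satisfy it. In particular, $r_i$ holds at every cell whose coordinate $i$ is $r_i$.

> **Rule.** Let $t\xrightarrow{l}t'$. If $l$ and the atoms holding at $t$ or at $t'$ together include a conflict, then $l$ holds at $t'$.

Indeed, if $[t]\cap[t']$ were non-empty, it would be the set allowed in $\mathit{Step}_i(l)$. A safe state in it would satisfy both $\theta$ and the whole conflict. So the update is ignored, and the goal $l$ applies to $[t']$.

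Call a word *alternating* if consecutive atoms have different indices. The rule gives the following facts in turn, for alternating $u$ and $v$.

1. $\mathit{last}(u)$ holds at $(u,v,r_c)$, by (C1) and induction on $u$.
2. If $u$ has index 1, then $p$ holds at $(u,v,r_cp)$, by (C2). So does $\mathit{last}(v)$, by (C1) and induction on $v$.
3. If $u$ and $v$ have index 1, then $o$ holds at $(u,v,r_cpo)$, by (C2).

Take a walk from $g$ and replace each vertex $x$ by $x^0x^1$. Read the result as a sequence of steps from $(r_a,r_b,r_cpo)$. Each letter holds at the cell that its step reaches. For the first letter this follows from (C4), and for the others from (C3). The required atom $o$ holds, by fact 3, at the source of each step of index 0 and at the target of each step of index 1.

Twin walks lead to the same cell. There $o$, $e^1$ and $f^1$ all hold. By $\mathit{Test}(d)$, some safe state of that cell also satisfies $d$, contradicting (C5). ∎

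**Proposition 3.** *If the instance has no twin walks, then $\Phi$ has a countable non-blocking model.*

*Proof.* A *run* is a sequence of letters that starts with $g^0$, in which consecutive letters are linked, and in which a letter of index 0 is never followed directly by a letter of the other side. Let $R(u,v)$ be the set of last letters of the runs whose two projections, prefixed by $r_a$ and $r_b$, are $u$ and $v$. Then $R(u,v)\subseteq\{\mathit{last}(u),\mathit{last}(v)\}$, and:

- (R1) All letters of $R(u,v)$ have the same index, since indices alternate along a run.
- (R2) If $R(u,v)$ contains a letter of side $a$, then $v$ has index 1, and symmetrically.
- (R3) $R(u,v)$ does not contain both $e^1$ and $f^1$, since forgetting indices would give twin walks.

Let $F(u,v,w)$ contain $r_a$ if $u=r_a$, and $r_b$ if $v=r_b$. Its other elements are given by three clauses:

1. $r_c$ and $\mathit{last}(u)$, if $w=r_c$;
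2. $p$ and $\mathit{last}(v)$, if $w$ ends in $p$ and $u$ has index 1;
3. if $w$ ends in $po$, the letters of $R(u,v)$, together with $o$ when both $u$ and $v$ have index 1.

The only $a$-atom and $b$-atom that this set can contain are $\mathit{last}(u)$ and $\mathit{last}(v)$. It contains at most one of $r_c,p,o$.

> **Claim.** Let $t=(u,v,w)\xrightarrow{l}t'$ and $N=F(t)\cup F(t')\cup\{l\}$. If $N$ includes a conflict, then $l\in F(t')$. In particular, $l\notin\{d,d'\}$.

*Steps of $c$.* Here $N$ has at most one $a$-atom and one $b$-atom, which excludes (C1) and (C4).

If $l\in\{d,d'\}$, then $N=F(t)\cup\{l\}$, which excludes (C2). If $o\in N$, all letters of $N$ lie in $R(u,v)$. So (R1) and (R3) exclude (C3) and (C5).

If $l=p$ and $u$ has index 1, then $p\in F(t')$. If $l=p$ and $u$ has index 0, then $N$ contains neither $o$ nor an $a$-atom of index 1. So it includes no conflict.

If $l=o$, only two conflicts need consideration. The first is $\{p,o,\mathit{last}(v)\}$ with $v$ of index 1. In that case clause 2 applies to $t$, so $o\in F(t')$. The second is (C3) for $\mathit{last}(u)$ and $\mathit{last}(v)$, and it cannot occur:

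- If clause 1 applies to $t$, then $N$ has no letter of side $b$.
- If clause 2 applies, then $u$ has index 1 and $\mathit{last}(u)$ must come from $R(u,v)$. By (R2), $v$ also has index 1, so the letters are not linked.
- If neither applies, both letters come from $R(u,v)$, contradicting (R1).

*Steps of $a$ or $b$, where $w$ does not end in $po$.* Only (C1) is possible. If $N$ contains $r_c$ and two $a$-atoms, this is a step of $a$, and clause 1 gives $l\in F(t')$. If $N$ contains $p$ and two $b$-atoms, it is a step of $b$, and clause 2 gives $l\in F(t')$.

*Steps of $a$ or $b$, where $w$ ends in $po$.* Only (C3) and (C4) are possible. Conflict (C4) forces $u=r_a$, $v=r_b$ and $l=g^0$. The one-letter run then gives $l\in F(t')$.

For (C3) we treat a step of $a$, the other case being symmetric. Put $k=\mathit{last}(u)$ and $m=\mathit{last}(v)$. Since $o\in N$, the index of $m$ is 1. If $k\in N$ and $k\ne l$, then $k\in R(u,v)$. There are three possibilities for the linked pair.

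- It is $k,l$. Then a run witnessing $k\in R(u,v)$ extends by $l$.
- It is $m,l$. Then $l$ has index 0, so $m\notin R(ul,v)$ by (R2). Hence $m\in R(u,v)$, and a witnessing run extends by $l$.
- It is $k,m$ with $k\neq l$. Then $k$ has index 0, so $m\notin R(u,v)$ by (R2). Hence $m\in R(ul,v)$. In a witnessing run, the letter $k$ that ends $u$ is directly followed by a letter of side $a$, which must be $l$. So $k$ and $l$ are linked, and the first case applies.

Each case gives $l\in R(ul,v)$. The claim is proved.

**The model.** The initial state has one successor for each cell $t$, labelled $F(t)$. It also has one successor for each step whose set $N$ includes no conflict, labelled $N$. These successors *touch*, respectively, the cell $t$ and the two ends of the step. Every successor is a sink, where each agent's only choice is to stay.

At the initial state, agent $i$ has one choice for each word in $r_iL_i^*$. It consists of the successors that touch a cell having this word as coordinate $i$.

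The three choices of a cell $t$ intersect in exactly the successors that touch $t$. This set is non-empty, and its labels all include $F(t)$. So the model is non-blocking and satisfies $\mathit{Live}$ and each $\mathit{Root}_i$.

By the claim, every step labelled $d$ or $d'$ has its successor. Thus $\mathit{Test}(l)$ holds, by answering the word $w$ with $wl$. It also follows that no $F(t)$ includes a conflict, so $\mathit{Clean}$ holds.

For $\mathit{Step}_i(l)$, answer the word $u$ with $ul$. The other agents' choices then determine a step $t\xrightarrow{l}t'$. If this step has a successor, the update selects exactly that successor, and it satisfies $l$. Otherwise the update is ignored, and $l\in F(t')$ by the claim. ∎

**Proposition 4.** *With three agents, satisfiability is undecidable for:*

1. *conjunctions of flat one-goal sentences and their negations, in each of which every agent is bound at most twice, over all NATSs;*
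2. *conjunctions of flat one-goal sentences with at most one update each, over non-blocking NATSs.*

*Both statements also hold when models are required to be countable.*

*Proof.* By Propositions 2 and 3, $\Phi$ is satisfiable in any of these classes exactly when there are no twin walks. Apply Proposition 1. For the second statement, omit $\mathit{Live}$, which is valid over non-blocking NATSs. ∎

## 4 Comparison with ATL$_{sc}$

In this section $a$ is the only agent, so every context has outcomes.

**Definition 5.** An *ATL\*-shaped sentence* uses quantifiers and binders only through $\langle A\rangle\psi:=\langle\!\langle x\rangle\!\rangle(A\vartriangleright x)\psi$, with $A\subseteq\{a\}$ and $x$ fresh. It has no unbinders. Its *depth* is the nesting depth of $\langle a\rangle$. We write $[a]$ for $\neg\langle a\rangle\neg$.

The operator $\langle\emptyset\rangle$ just quantifies over the outcomes of the current context. For comparison, we first record what happens without updates. The argument adapts that of [9] for turn-based games.

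**Proposition 5.** *Satisfiability of one-agent ATL\*-shaped sentences is decidable if $\langle a\rangle$ revokes the previous strategy. In particular, it is decidable in USL at depth at most 1.*

*Proof.* Unfold the NATS into a tree in which state nodes and choice nodes alternate. Conversely, every such labelled tree without leaves defines a NATS. Only one strategy is in force at a time, and it can be represented by a set that selects one choice below each state node. Under such a selection a track reaches at most one node, so every selection represents a strategy. Hence the sentence translates into monadic second-order logic on these trees.

Each tree is a subtree of $K^*$ for some infinite set $K$. The monadic theory of the tree $K^*$ is decidable and is the same for all infinite $K$. This is Muchnik's theorem [14] applied to a set without structure. ∎

For the lower bound we use an intermediate language about intersections of sets.

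**Definition 6.** Fix a number $n$ and a finite set of *types*, including three *special* types $\mathit{big}$, $\mathit{set}$ and $\mathit{spare}$. A *typed family* consists of a set $S$, disjoint *sorts* $S_1,\dots,S_n\subseteq S$, and a collection of *members*. A member is a subset of $S$ equipped with a type. Each special type must occur.

A *local statement* has the form "for every member $C$ of type $\tau$ and every $Z\subseteq S$, $B$ holds". Here $B$ is a Boolean combination of assertions of two forms:

- "$C$ satisfies $\chi$";
- "$C\cap D$ satisfies $\chi$ for some member $D$ of type $\tau'$".

In both, $\chi$ is a Boolean combination of conditions "meets $S_i\cap Z$" and "meets $S_i\setminus Z$".

An update sees a new choice only through its intersection with the old one. The main point of the next proof is to make this intersection reveal the type of the new choice.

**Proposition 6.** *From finitely many local statements one can compute an ATL\*-shaped sentence of depth 2, without $\mathbf U$, that is satisfiable exactly when some typed family satisfies them all. The equivalence also holds with both sides finite, and with both sides countable.*

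*Proof.* Use atoms $h$ and $q$, an atom $p_i$ for each sort, and a *marker* $m_\tau$ for each type. For a set $J$ of types, put

$$\begin{aligned}
\mathit{has}(\psi)&:=\neg\langle\emptyset\rangle\mathbf X\neg\psi,\\
\mathit{one}(p)&:=\neg\big(\mathit{has}(p\wedge\mathbf Xq)\wedge\mathit{has}(p\wedge\neg\mathbf Xq)\big),\\
\mathit{lacks}(J)&:=\textstyle\bigwedge_{\tau\in J}\neg\mathit{has}(m_\tau)\wedge\bigwedge_{\tau\notin J}\mathit{has}(m_\tau).
\end{aligned}$$

The sentence has four fixed conjuncts:

- (B1) $\langle\emptyset\rangle\mathbf X\big(\langle a\rangle\mathbf Xq\wedge\langle a\rangle\mathbf X\neg q\wedge\bigwedge_{i<j}\neg(p_i\wedge p_j)\big)$;
- (B2) $[a]\big(\mathit{one}(h)\wedge\bigwedge_\tau\mathit{one}(m_\tau)\wedge\bigvee_\tau\mathit{lacks}(\{\tau\})\big)$;
- (B3) $[a][a]\big(\mathit{has}(h)\wedge\bigvee_{|J|\le2}\mathit{lacks}(J)\big)$;
- (B4) $[a]\bigwedge_{\kappa\text{ special}}\langle a\rangle\neg\mathit{has}(m_\kappa)$.

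Each local statement adds a conjunct $[a](\mathit{lacks}(\{\tau\})\to B')$. To obtain $B'$, translate the two kinds of conditions by $\mathit{has}(p_i\wedge\mathbf Xq)$ and $\mathit{has}(p_i\wedge\neg\mathbf Xq)$. This turns $\chi$ into a formula $\chi'$. Then translate the two forms of assertions by $\chi'$ and by $\langle a\rangle(\mathit{lacks}(\{\tau,\tau'\})\wedge\chi')$.

**From a family to a model.** Take the elements of $S$ as states, labelled by their sorts. Add one state labelled $h$ and one state for each marker. At a new initial state, each member $C$ of type $\tau$ gives a choice. It consists of $C$, the $h$-state, and all marker states except that of $m_\tau$. At each of the other states introduced so far, the agent chooses between a sink labelled $q$ and an unlabelled sink.

An outer strategy selects a member $C$. Its second moves define the set $Z$ of states that are followed by $q$. An inner strategy selects a member $D$ and cannot change $Z$. The two choices intersect, and their intersection lacks exactly the markers of their types. So all conjuncts hold.

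**From a model to a family.** Suppose the sentence holds at $s$. Let $S$ be the set of successors of $s$, with sorts given by the atoms $p_i$. By (B1), for each choice $C$ at $s$ and each $Z\subseteq S$, some strategy plays $C$ and then forces $q$ from $Z$ and $\neg q$ from $S\setminus Z$. No update alters these values of $q$.

By (B2), a choice at $s$ therefore contains at most one $h$-state and at most one state with each marker. It lacks exactly one marker, which defines its type. By (B3), intersecting choices share their $h$-state, and their intersection lacks at most two markers. So intersection is an equivalence relation on choices. Take one class as the collection of members.

We claim that, for members $C$ and $D$, the set $C\cap D$ lacks only the markers of their types. Suppose it lacks another marker $m_\sigma$. Then $C$ and $D$ have the same type $\tau$, and $C\cap D$ lacks exactly $m_\tau$ and $m_\sigma$.

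Pick a special type $\kappa\notin\{\tau,\sigma\}$. By (B4), $C*D'$ lacks $m_\kappa$ for some choice $D'$. As $C$ has that marker, $D'$ meets $C$, and $C\cap D'$ lacks exactly $m_\tau$ and $m_\kappa$. Thus the only $m_\sigma$-state of $D'$ is that of $C$, which is outside $D$. Likewise the only $m_\kappa$-state of $D$ is that of $C$, which is outside $D'$. So the non-empty set $D\cap D'$ lacks $m_\tau$, $m_\sigma$ and $m_\kappa$. This contradicts (B3) and proves the claim.

By the claim and (B4), all special types occur. An inner choice outside the class is ignored, so it has the same effect as choosing $C$ again. For an inner choice $D$ in the class, $\mathit{lacks}(\{\tau,\tau'\})$ says exactly that $D$ has type $\tau'$. Each translated conjunct therefore implies its local statement.

Both constructions preserve finiteness and countability. ∎

**Proposition 7.** *Over NATSs of arbitrary cardinality, the following problems are many-one equivalent:*

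1. *satisfiability of one-agent ATL\*-shaped sentences of depth 2 without $\mathbf U$;*
2. *satisfiability of USL;*
3. *satisfiability of second-order logic under its standard semantics.*

*The first problem is also undecidable over finite NATSs and over countable NATSs.*

*Proof.* Problem 1 is a case of problem 2. To reduce 2 to 3, describe a NATS by its states, choices and tracks. Second-order logic characterizes the set of tracks up to isomorphism. Strategies are functions, and paths are sets of tracks. The list of bindings at each subformula is determined by the syntax. So the clauses of Section 2 translate directly.

We now reduce 3 to 1. Call a structure with a unary relation $U$ and a binary relation $E$ *full* if every subset of $U$ equals $\{u\in U:E(u,v)\}$ for some $v$. Second-order satisfiability reduces to the existence of a full model for a first-order sentence $\varphi$. This is the classical reduction going back to Hintikka [6]. One requires an injection $U\times U\to U$, relativizes the given sentence to a non-empty subset of $U$, codes relations by subsets of $U$, and quantifies over these subsets through $E$.

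We may assume that $\varphi$ is relational and is built with $\neg,\wedge,\exists$ and variables $v_1,\dots,v_n$, where $n\geq3$. Using equalities and extra variables, we may also assume that each relation symbol always occurs with one fixed list of distinct variables. For $U$ and $E$ we use $U(v_1)$ and $E(v_1,v_3)$.

Let $\Sigma$ contain the subformulas of $\varphi$, these two atomic formulas, and all equalities $v_i=v_j$. The non-special types are the subsets of $\Sigma$ that contain $\varphi$, respect $\neg$ and $\wedge$, and make equality an equivalence relation on the variables.

Members of these types are called *tuples*. A tuple *asserts* the formulas in its type. It is *diagonal* if it asserts $v_1=v_2$ and $U(v_1)$. Two members *agree at $i$* if their intersection meets $S_i$. We impose the following requirements.

- (L1) A tuple has exactly one element of each sort. A set member has exactly one element of sort 3. A big member meets every sort.
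- (L2) A big member agrees with every tuple at every $i$, and with every set member at 3.
- (L3) If $C$ is big and $C\cap Z$ meets every sort, then $C\cap D\cap Z$ meets every sort for some tuple $D$.
- (L4) If two tuples agree at the indices of all free variables of $\xi\in\Sigma$, then both or neither assert $\xi$.
- (L5) Two tuples that assert $v_i=v_j$ and agree at $i$ also agree at $j$. For all $i,j$, every tuple agrees at $i$ with some tuple asserting $v_i=v_j$.
- (L6) For $\exists v_i\xi\in\Sigma$, a tuple asserts $\exists v_i\xi$ exactly when it agrees at all $j\ne i$ with some tuple asserting $\xi$.
- (L7) Suppose a diagonal tuple agrees with a set member at 3. If the tuple asserts $E(v_1,v_3)$, they agree at 1. Otherwise they agree at 2.
- (L8) Suppose $C$ is big and $C\cap D\cap Z$ meets $S_1\cup S_2$ for every diagonal tuple $D$. Then $C\cap D'\cap(S_1\cup S_2)\subseteq Z$ for some set member $D'$.

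Each requirement is a finite conjunction of local statements. In (L1), uniqueness says that no $Z$ splits the elements of the given sort.

**From a full model to a family.** Let $\Delta$ be the domain, and put $S_i=\Delta\times\{i\}$. The big member is the union $S$ of the sorts, and the spare member is empty. Each $(u_1,\dots,u_n)\in\Delta^n$ gives the tuple $\{(u_i,i):i\le n\}$, typed by the formulas it satisfies. Each $v\in\Delta$ gives the set member

$$\{(v,3)\}\cup\{(u,1):u\in U,\ E(u,v)\}\cup\{(u,2):u\in U,\ \neg E(u,v)\}.$$

Requirements (L1) to (L7) follow from these definitions. For (L8), use the set member of an element that represents $\{u\in U:(u,1)\in Z\}$.

**From a family to a full model.** Fix a big member $C$, and put $\Delta_i=C\cap S_i$. By (L1) and (L2), every tuple determines a point of $\Delta_1\times\dots\times\Delta_n$. Every point arises in this way, by (L3) with $Z$ the set of its coordinates. By (L4), the type of a tuple depends only on its point.

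By (L4), (L5) and the symmetry of equality in types, the formula $v_i=v_j$ defines a bijection $\Delta_i\to\Delta_j$. These bijections are compatible, because equality is transitive in every type. Use them to identify all the $\Delta_i$ with one domain.

Interpret each relation symbol by the tuples that assert its atomic formula. This is well defined by (L4). By induction, using (L6) for quantifiers, a tuple asserts exactly those formulas of $\Sigma$ that its point satisfies. In particular $\varphi$ holds.

It remains to prove fullness. Given $Y\subseteq U$, let $Z$ consist of the copy of $Y$ in $\Delta_1$ and the copy of $U\setminus Y$ in $\Delta_2$. Then (L8) gives a set member $D'$. Let $v$ be its element of sort 3, which lies in $\Delta_3$ by (L2). For $u\in U$, apply (L7) to a tuple with point $(u,u,v,\dots)$. If $E(u,v)$ holds, the first copy of $u$ lies in $D'$, hence in $Z$, so $u\in Y$. Otherwise the second copy does, so $u\notin Y$. Thus $v$ represents $Y$.

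Proposition 6 now completes the reduction.

For the last assertion, apply the construction to $\varphi_0\wedge\forall v\,\neg U(v)$, where $\varphi_0$ is a first-order sentence without $U$ or $E$. Every model of this sentence is full, and the constructions preserve finiteness and countability. First-order satisfiability is undecidable over finite structures (Trakhtenbrot) and over countable structures (Church and Turing, with Löwenheim–Skolem). ∎

## 5 Conclusion

Updates make satisfiability undecidable in two settings where SL or ATL$_{sc}$ is decidable. In the one-goal setting, the rule that ignores a contradictory update turns a single goal into an implication. In the one-agent setting with the syntax of ATL\*, the problem goes from decidable at depth 1 to the full complexity of USL at depth 2.

The closest lower bounds are those of [11, 12, 13]. They concern logics without updates, and cannot apply to the fragments shown decidable in [9, 10]. The degree in Proposition 7 is not directly comparable with the result of [12], since structures are countable there and unrestricted in [3]. Our results concern the semantics of [3]. We make no claim about the later treatments of refinement through non-deterministic strategies [4, 5].

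Several ingredients come from earlier work. The equivalence on walks is the discrete homotopy of [1], which realizes every finitely presented group [7]. A close relative gives undecidability results for graph homomorphism shifts in [2]. Concatenating the even and odd stages of a derivation is the usual device in reductions to Post's correspondence problem. Sets are encoded by the second moves of a strategy in [12]. The treatment of tuples in Section 4 is in the spirit of the undecidability proofs for products of S5, used in [13], and for two-variable logic with equivalence relations [8].

Two questions remain. We do not know whether satisfiability of Boolean combinations of flat one-goal sentences is decidable with one or two agents. Also, the models of Proposition 3 are infinite, so finite satisfiability of that fragment is not settled here.
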